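# Linear Programming Bounds with More Constraints than Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large a linear program (LP) with estimated coefficients can be if its value is to be learned from $n$ i.i.d. observations. The program has $N$ variables and constraints in total, and its variables lie in the unit box. Its coefficients, including the constraint matrix, are means to which each observation contributes a bounded total amount, as with cell probabilities. We assume that its Lagrange multipliers are bounded by a constant. Under these conditions, a uniformly consistent estimator exists if and only if $N=o(n\log n)$, and one can be computed in polynomial time. When $N$ is proportional to $n$, penalty estimators can be inconsistent, and the minimax error is of order $1/\log\log n$ up to a factor $\log\log\log n$. When $N\le n$, no estimator improves on the worst-case rate $\sqrt{N/n}$ by more than iterated logarithms. With binary variables, the threshold for consistency falls to $N=o(n)$.

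## 1 Introduction

Sharp bounds under partial identification can often be written as

$$
V(\mu_0)=\min\{p'\theta:\ \theta\in[0,1]^d,\ M\theta\ge c\},\tag{1}
$$

where $M$ has $q$ rows and $\mu_0=\mathrm{vec}(p,M,c)$ must be estimated. Voronin (2025) studies this problem for fixed $d$ and $q$. He shows that weak identification of the bound prevents uniformly consistent estimation, and that a penalty estimator succeeds once the Lagrange multipliers are kept bounded.

His motivation is a tension between the identifying power of a rich model and the precision with which its bounds can be estimated. That tension has a second source. Finer instruments, more covariate cells and more flexible structural functions all increase $N=d+q$, until each constraint rests on a handful of observations. Since (1) nests linear instrumental variables (IV), the weak-instrument problem has a many-instrument counterpart. How large can $N$ be, and how much of the resulting bias can be removed?

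We answer both questions under two conditions. First, $\mu_0$ is the mean of a random vector with bounded $\ell_1$ norm, which is the structure of moments interacted with cell indicators. Second, the multipliers are bounded by a constant. We impose no separability across cells, smoothness, minimal cell size or uniqueness of solutions, and all $qd$ entries of $M$ may be unknown. There are three findings.

1. The bound is uniformly consistently estimable **if and only if $N=o(n\log n)$**. It can therefore be learned even when most cells are empty.
2. For $n\le N$, the minimax error is of order $1/\ell$ up to a factor $\log\ell$, where $\ell=\log(16+n\log N/N)$. For $N\asymp n$, this is essentially **$1/\log\log n$**.
3. For $n\ge N$, the penalized plug-in estimator is minimax up to a factor of order $\log\log N\cdot\log\log\log N$. No bias correction gains more than this in the worst case.

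Our estimator does not solve a sample LP. We run a primal-dual learning dynamic on the population problem, whose average payoff approaches the bound. The payoff is analytic in time, so it can be reconstructed from its derivatives at time zero. These derivatives are sums of products of LP coefficients arranged along trees. Each such product has an unbiased split-sample estimator whose variance is small even in sparse data.

The lower bound uses a program that inverts a fast Hadamard transform. Its value depends on a signal that is spread over many cells and leaves no trace in any small group of them.

### Relationship to literature

Inference with an estimated $M$ is developed by Cho and Russell (2024), Gafarov (2025), Voronin (2025), Cox, Shi and Shimizu (2025), Goff and Mbakop (2025), and Budanova and Mbakop (2026). Fang et al. (2023), with known $M$, and Bai et al. (2026), with estimated $M$, give tests that remain valid as the dimension grows. We ask how accurately the value can be learned in growing dimension. The parallel question for linear IV goes back to Bekker (1994), and our use of independent folds extends the split-sample idea of Angrist and Krueger (1995).

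The threshold $n\log n$ is familiar for *additive* functionals of a discrete distribution (Valiant and Valiant, 2011; Wu and Yang, 2019). The $\ell_1$ distance to the uniform distribution is an affine function of the value of a program in our class. Its minimax error is of order $\sqrt{N/(n\log n)}$ when $N/\log N\lesssim n$ and $\log n\lesssim\log N$ (Jiao, Han and Weissman, 2018). Zeng et al. (2024) show that $N=o(n\log n)$ is necessary for average treatment effects with $N$ covariate cells. The necessity half of our first finding is thus already known. To our knowledge, sufficiency for programs with arbitrarily coupled constraints is new, as are the second and third findings.

Several of our tools are borrowed. Unbiased estimation of a polynomial approximation follows Lepski, Nemirovski and Spokoiny (1999), and Kong and Valiant (2018) apply it to the optimal value of least squares. Grohe et al. (2014) show that LP values are invariant under color refinement, which suggests using tree statistics. We use the continuous-time regret bound of Sorin (2009), the tree expansions of Butcher (1963), and analytic continuation in the manner of Barvinok (2016). The lower bound combines Fourier perturbations from deconvolution (Fan, 1991) with the use of the Hadamard transform to defeat low-order statistics (Aaronson, 2010).

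Section 2 states the model. Section 3 constructs the estimator, and Section 4 gives the lower bounds. Proofs are in the appendices.

## Notation

$\iota$ is a vector of ones and $\circ$ is the entrywise product. Positive parts $x^+$ and absolute values $|A|$ are taken entrywise. $\|\cdot\|_1$ is the sum of absolute entries, and $[t^k]h$ is the coefficient of $t^k$ in a power series $h$. We write $[k]=\{1,\dots,k\}$. The letter $C$ denotes a positive absolute constant that may change between occurrences.

## 2 Setup

Set $V(\mu)=+\infty$ if (1) is infeasible. Let $\mathcal L(\theta,\lambda)=p'\theta+\lambda'(c-M\theta)$ be the Lagrangian. For $w\ge1$, the penalized value is

$$
V(\mu;w)=\min_{\theta\in[0,1]^d}\{p'\theta+w\iota'(c-M\theta)^+\}
=\max_{\lambda\in[0,w]^q}\ \min_{\theta\in[0,1]^d}\mathcal L(\theta,\lambda).
$$

**Assumption 1 (Sampling).** The observations $W_1,\dots,W_n$ are i.i.d. with $\mathbb E W_i=\mu_0$ and $\|W_i\|_1\le1$ almost surely.

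**Assumption 2 (Bounded multipliers).** Program (1) is feasible, and the constraints $M\theta\ge c$ have an optimal multiplier vector with $\|\lambda^*\|_\infty\le w$.

By LP duality, $V(\mu_0;w)\le V(\mu_0)$, with equality if and only if Assumption 2 holds. A bound on the multipliers is also what the $\delta$-condition of Voronin (2025) delivers. Without any such restriction, uniform consistency fails even in fixed dimension.

Let $\mathcal Q_N$ collect the distributions with $d+q\le N$ that satisfy Assumption 1. Let $\mathcal P_N(w)$ be the subclass that also satisfies Assumption 2. The minimax risk is

$$
\mathcal R(n,N;w)=\inf_{\tilde V}\ \sup_{\mathbb P\in\mathcal P_N(w)}\mathbb E|\tilde V-V(\mu_0)|.
$$

Throughout, $N\ge3$ and

$$
r=\frac{\min\{n,N\}\log N}{N},\qquad \ell=\log(16+r).\tag{2}
$$

**Example 1 (Discrete nonparametric IV).** Let $X$ and $Z$ be discrete, as in Freyberger and Horowitz (2015), with $\mathbb E[Y-\theta(X)\mid Z]=0$ and $\theta(\cdot)\in[0,1]$. We observe $0\le Y_l\le Y_u\le1$ with $Y\in[Y_l,Y_u]$. The target is $\mathbb E[\chi(X)\theta(X)]$ for a known weight $|\chi|\le1$. For each $z$, the constraints are

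$$
\mathbb E[1\{Z=z\}Y_l]\le\sum_x\mathbb P[Z=z,X=x]\,\theta(x)\le\mathbb E[1\{Z=z\}Y_u].
$$

One observation contributes to five coefficients. After dividing the program by five, Assumption 1 holds for any support sizes. Assumption 2 says that the bound is supported by a bounded function of the instrument.

**Example 2 (Many strata).** Suppose that each value of a discrete covariate has its own LP of fixed size, whose coefficients are conditional means of bounded variables. The average bound is an LP in the corresponding unconditional moments, and Assumption 1 holds after a fixed rescaling. Its multipliers are those of the conditional programs.

The two assumptions are jointly restrictive. Known constraints other than the box count toward both $q$ and the $\ell_1$ budget, and scaling a row down scales its multiplier up. A long chain of shape restrictions, for instance, may require $w$ to grow with $N$.

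### 2.1 Available estimators

Let $\hat\mu_n$ be the sample mean of the $W_i$.

**Proposition 1.** *Under Assumption 1, $\mathbb E|V(\hat\mu_n;w)-V(\mu_0;w)|\le2w\sqrt{N/n}$.*

Voronin's debiased estimator reports $p'\hat\theta$ at a minimizer $\hat\theta$ of the penalized sample problem. Both it and $V(\hat\mu_n;w)$ can fail when $N\asymp n$.

**Example 3 (Many-constraint bias).** Take $d=q=n$, with $p=\iota/(4n)$ and $M=I/(4n)$ known. Each observation places $\pm1/2$, with a fair sign, in a uniformly chosen coordinate of $c$. Then $c=0$, $V(\mu_0)=0$, and $\lambda^*=0$ is optimal.

For any $w>1$, we have $\hat\theta_j=\min\{1,4n\hat c_j^+\}$. This equals one in every cell that holds exactly one observation, with a positive sign. The expected number of such cells is at least $n/(2e)$. Hence $\mathbb E[p'\hat\theta]\ge1/(8e)$ for every $n$, and the lower bound is overstated.

## 3 Estimation and Inference

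Since $V(\mu;w)=wV(\mathrm{vec}(p/w,M,c);1)$, it suffices to construct the estimator for $w=1$.

### 3.1 A polynomial approximation of the value

Stack $x=(\theta,\lambda)\in[0,1]^{d+q}$ and put

$$
B=\begin{pmatrix}0&-M'\\M&0\end{pmatrix},\qquad b=\begin{pmatrix}p\\-c\end{pmatrix}.
$$

Write $B(W)$ and $b(W)$ for the same arrays built from one observation. Define the *load* of coordinate $v$ by

$$
\rho_v(W)=\sum_u|B_{vu}(W)|+|b_v(W)|,\qquad \rho_v=\mathbb E\rho_v(W).
$$

Assumption 1 gives $\rho_v(W)\le1$ and $\sum_v\rho_v(W)\le2$.

For step sizes $\gamma_v>0$, consider the replicator dynamic

$$
\dot x_v=-\gamma_v\,x_v(1-x_v)\,(Bx+b)_v,\qquad x(0)=\iota/2.\tag{3}
$$

Let $h(t)=\mathcal L(x(t))$ and $h_k=[t^k]h$. For an integer $D\ge2$, set

$$
T=\frac{\log D}{8\pi},\qquad \phi(z)=\frac1{4\pi}\log\frac{1+z}{1-z},\qquad
\omega_k=\sum_{j=k}^D\big([z^j]\phi^k\big)\,\frac1T\int_0^T\tanh^j(2\pi t)\,dt .
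$$

**Lemma 1.** *Suppose that Assumption 1 holds, $\gamma_v\rho_v\le1$ for all $v$, and $\sum_v1/\gamma_v\le6$. Then*

$$
\Big|\sum_{k=0}^D\omega_kh_k-V(\mu_0;1)\Big|\le\frac{C}{\log D}.
$$

*Moreover, $\omega_k\ge0$ and $\sum_k\omega_k\le2^{D+2}$.*

The lemma calls for $\gamma_v\approx1/(\rho_v+1/N)$. The load of a rarely observed coordinate cannot be estimated accurately, so we make $\gamma_v$ a polynomial in it. With $\mathrm{Ch}_K$ the Chebyshev polynomial of degree $K$, let

$$
g(u)=\frac{3}{4(u+K^{-2})}\left(1-\frac{\mathrm{Ch}_K(1-2u)}{\mathrm{Ch}_K(1+2K^{-2})}\right),\qquad
\gamma_v=\frac{g(\rho_v/s_v)}{s_v}.\tag{4}
$$

The bracket vanishes at $u=-K^{-2}$, so $g$ is a polynomial of degree $K-1$. The number $s_v$ will be a crude upper bound on $\rho_v$. With $S=\mathrm{diag}(s)$, the Taylor coefficients of $x(t)$ satisfy

$$
(k+1)\,[t^{k+1}]x=-g(S^{-1}\rho)\circ[t^k]\big\{(x-x\circ x)\circ S^{-1}(Bx+b)\big\}.\tag{5}
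$$

### 3.2 The tree estimator

Call the following five matrices *basic*:

$$
B,\quad \mathrm{diag}(b),\quad \mathrm{diag}(\rho),\quad A_1=\mathrm{diag}(p,c),\quad
A_2=-\tfrac12\begin{pmatrix}0&M'\\M&0\end{pmatrix}.
$$

Each is the mean of an observable matrix $A(W)$. In each case, $|A(W)|$ is symmetric and its $v$th row sum is at most $\rho_v(W)$. Also, $\mathcal L(x)=\iota'A_1x+x'A_2x$.

A *vector monomial* is an expression built from $\iota$ by entrywise products and maps $f\mapsto S^{-1}Af$ with $A$ basic. A *tree monomial* is a scalar $f_1'Af_2$, where $f_1,f_2$ are vector monomials and $A$ is basic. Its degree is the number of occurrences of basic matrices. Expanding (5) writes $h_k$ as a linear combination of tree monomials of degree at most $kK+1$, with coefficients that do not depend on the distribution.

The estimator $\hat V^{\rm tree}$ is computed as follows, where $\epsilon_0>0$ is a small absolute constant.

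1. If $n>N$, keep $N$ observations and reset $n=N$. Put
$$
s_0=\frac{48\log N}{n},\quad K=\big\lceil\sqrt{4+Ns_0}\,\big\rceil,\quad D=\lfloor\epsilon_0\sqrt r\rfloor,\quad J=DK+1.
$$
If $D<2$, report zero.
2. Average $\rho_v(W_i)$ over the first $\lceil n/2\rceil$ observations to obtain $\hat\rho_v$. Set $s_v=2\hat\rho_v+s_0$.
3. Form $J$ disjoint folds of size $n_0=\lfloor n/(2J)\rfloor$ from the other observations. In each tree monomial, replace the $j$th occurrence of a basic matrix by its average over fold $j$. This turns $h_k$ into $\hat h_k$.
4. Report $\sum_{k=0}^D\omega_k\hat h_k$, truncated to $[-1,1]$.

The next lemma is the reason sparse data suffice: its variance bound does not count the entries of the matrices.

**Lemma 2.** *Suppose that Assumption 1 holds and that the $s_v\ge\max\{\rho_v,s_0\}$ are fixed. The split-sample version of a tree monomial of degree $k\le J$ is unbiased, with variance at most $4s_0\exp\{k/(n_0s_0)\}$.*

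**Theorem 1.** *For all $n\ge1$, $N\ge3$, $w\ge1$ and $\mathbb P\in\mathcal Q_N$,*

$$
\mathbb P\Big[\,|\hat V^{\rm tree}-V(\mu_0;w)|>\frac{Cw}{\ell}\Big]\le CN^{-1/3},
\qquad
\mathbb E|\hat V^{\rm tree}-V(\mu_0;w)|\le\frac{Cw}{\ell}.
$$

*On $\mathcal P_N(w)$, these are bounds on the error for $V(\mu_0)$. Given the data-independent weights $\omega_k$, the estimator requires a number of arithmetic operations polynomial in $n$ and $N$.*

**Remark 1 (One-sided validity).** Since $V(\mu_0;w)\le V(\mu_0)$, the statistic $\hat V^{\rm tree}-Cw/\ell$ is a lower confidence bound for $V(\mu_0)$. Its coverage is at least $1-CN^{-1/3}$ on all of $\mathcal Q_N$. Assumption 2 is needed only for its excess length to be $O(w/\ell)$.

**Remark 2 (Unknown multiplier bound).** If $\ell\to\infty$, running the estimator with penalty $\sqrt\ell$ gives uniform consistency on $\mathcal P_N(w)$ for every fixed $w$.

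Our constants are large. The estimator establishes what is attainable, and we make no claim about its performance at common sample sizes.

## 4 Minimax Theory

The rate in Theorem 1 is slow. The next result shows that, for $n\le N$, it is nearly the best possible.

**Theorem 2.** *There are absolute constants $C$ and $N_0$ such that the following holds for $N\ge N_0$ and $n\ge1$. Let*

$$
\varepsilon_{n,N}=\frac{1}{C\log\ell}\min\Big\{\frac1\ell,\ \sqrt{\frac{N}{n\ell}}\Big\}.
$$

*i) Every estimator of $V(\mu_0)$ errs by at least $\varepsilon_{n,N}$ with probability at least $1/4$ under some $\mathbb P\in\mathcal P_N(1)$.*

*ii) Every lower confidence bound with coverage at least $0.95$ on $\mathcal P_N(1)$ has excess length at least $\varepsilon_{n,N}$ with probability at least $1/2$ under some $\mathbb P\in\mathcal P_N(1)$.*

*Both statements remain true on a subclass where $p$ and $M$ are fixed and known.*

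Together, the two theorems and Proposition 1 give our main result.

**Theorem 3.** *Fix $w\ge1$. For $N\ge N_0$, the minimax risk under Assumptions 1 and 2 satisfies*

$$
\frac1{C\ell\log\ell}\le\mathcal R(n,N;w)\le\frac{Cw}{\ell}\qquad\text{if } n\le N,
$$

$$
\frac{1}{C\ell\log\ell}\sqrt{\frac Nn}\le\mathcal R(n,N;w)\le Cw\min\Big\{\frac1\ell,\sqrt{\frac Nn}\Big\}\qquad\text{if } n\ge N.
$$

*If $N=N_n\to\infty$, then $\mathcal R(n,N_n;w)\to0$ if and only if $N_n=o(n\log n)$. If $N_n\asymp n$, then*

$$
\frac{1}{\log\log n\,\log\log\log n}\lesssim\mathcal R(n,N_n;w)\lesssim\frac1{\log\log n}.
$$

Coupling across constraints leaves the threshold for consistency unchanged, but it changes the price of accuracy. For a small fixed $\varepsilon$ and large $N$, the $\ell_1$ distance can be estimated within $\varepsilon$ from about $\varepsilon^{-2}N/\log N$ observations. For a general program in our class, the factor $\varepsilon^{-2}$ becomes $\exp(\varepsilon^{-1+o(1)})$. We do not know whether the factor $\log\ell$ between the bounds for $n\le N$ can be removed.

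Finally, the extra logarithm in the threshold relies on the variables being continuous. Define

$$
V^{\rm bin}(\mu)=\min_{\theta\in\{0,1\}^d}\{p'\theta+\iota'(c-M\theta)^+\}.
$$

**Proposition 2.** *For all sufficiently large $N$, the minimax absolute risk for $V^{\rm bin}(\mu_0)$ over $\mathcal Q_N$ lies between $\min\{1,N/n\}/C$ and $2\sqrt{N/n}$. Thus, when $N\to\infty$, it vanishes if and only if $N=o(n)$.*

When $n\lesssim N=o(n\log n)$, the relaxation $V(\mu_0;1)$ is therefore uniformly estimable while its binary counterpart is not.

## Appendix A: Estimation

### A.1 Proof of Proposition 1

Rescale to $w=1$. The error is at most the largest absolute difference between the sample and population Lagrangians. This difference is biaffine, so its maximum absolute value is attained at one of at most $2^N$ vertices. At each vertex, it is a centered mean of variables in $[-1,1]$. The sub-Gaussian maximal inequality bounds its expected maximum by $\sqrt{2(N+1)\log2/n}\le2\sqrt{N/n}$. ∎

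### A.2 Proof of Lemma 1

**Step 1: The average payoff.** The solution of (3) stays in the open unit box for all real $t$. Let $x^*=(\theta^*,\lambda^*)$ be a saddle point of $\mathcal L$ on the closed box. With $\mathrm{KL}$ the Bernoulli relative entropy,

$$
\frac{d}{dt}\mathrm{KL}(x_v^*\,\|\,x_v)=-\gamma_v(Bx+b)_v(x_v-x_v^*).
$$

Since $\mathrm{KL}\ge0$ and $\mathrm{KL}(x_v^*\|1/2)\le\log2$,

$$
\int_0^T(Bx+b)_v(x_v-x^*_v)\,dt\le\frac{\log2}{\gamma_v}.
$$

Summed over the $\theta$-coordinates, the integrand is $h(t)-\mathcal L(\theta^*,\lambda(t))\ge h(t)-V(\mu_0;1)$. Summed over the $\lambda$-coordinates, it is $\mathcal L(\theta(t),\lambda^*)-h(t)\ge V(\mu_0;1)-h(t)$. Therefore

$$
\Big|\frac1T\int_0^Th(t)\,dt-V(\mu_0;1)\Big|\le\frac{6\log2}{T}.\tag{6}
$$

**Step 2: Analyticity.** Fix a real $t_0$. For complex $x$ with $\|x-x(t_0)\|_\infty\le1$, each of $|x_v|$, $|1-x_v|$ and $\gamma_v|(Bx+b)_v|$ is at most 2. The polynomial vector field in (3) is thus bounded by 8 on this polydisc. Picard iteration gives a holomorphic solution on $|t-t_0|<1/8$ that stays in the polydisc.

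These solutions agree on the real line, and hence on overlaps. So $h$ is holomorphic on the strip $|\mathrm{Im}\,t|<1/8$, where $|h|\le4\|\mu_0\|_1\le4$.

**Step 3: Truncation.** The function $\phi$ maps the unit disc onto this strip, with inverse $z=\tanh(2\pi t)$. Hence $h(\phi(z))=\sum_j\tilde h_jz^j$, where

$$
\tilde h_j=\sum_{k\le j}h_k\,[z^j]\phi^k,\qquad|\tilde h_j|\le4
$$

by Cauchy's inequality. For $t\in[0,T]$, we have $0\le z\le1-D^{-1/2}$. The terms with $j>D$ then total at most $4\sqrt De^{-\sqrt D}$ in absolute value. The average of the other terms over $[0,T]$ is $\sum_k\omega_kh_k$. Together with (6), this proves the first claim.

The Taylor coefficients of $\phi$ are nonnegative and $\phi(1/2)<1/2$. Thus $\omega_k\ge0$ and $\sum_k[z^j]\phi^k\le2^j\sum_k\phi(1/2)^k\le2^{j+1}$. Summing over $j\le D$ gives the second claim. ∎

### A.3 Proof of Lemma 2

A vector monomial corresponds to a rooted tree. Entrywise products merge roots, and $f\mapsto S^{-1}Af$ attaches a new root by an edge labeled $A$. A tree monomial joins two roots by one further edge. Each node $i$ then has $\deg(i)-1$ children, so the monomial equals

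$$
\sum_{(v_i)}\ \prod_{\text{edges }e=(i,j)}A^e_{v_iv_j}\ \prod_{\text{nodes }i}s_{v_i}^{\,1-\deg(i)},\tag{7}
$$

where each $v_i$ ranges over $[d+q]$. This expression is multilinear in the edge matrices, so independence of the folds gives unbiasedness.

For a nonempty set $I$ of edges, let $Z_I$ be (7) with $A^e$ replaced by $A^e(W_e)$ for $e\in I$, using independent observations $W_e$. Write each fold average as its mean plus a centered term, and expand. The terms indexed by different $I$ are uncorrelated. The term indexed by $I$ has second moment $n_0^{-|I|}$ times that of $Z_I$ centered in each of its arguments. Centering is an orthogonal projection, so the variance is at most

$$
\sum_{I\ne\emptyset}n_0^{-|I|}\,\mathbb EZ_I^2.
$$

Let $\bar Z_I\ge|Z_I|$ be (7) with $|A^e(W_e)|$ on $I$ and $\mathbb E|A^e(W)|$ elsewhere. These matrices are symmetric, and the node weights in (7) do not depend on a root. We may therefore root the tree at an edge of $I$ and sum from the leaves inward.

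Each non-root edge contributes at most the largest ratio of its $v$th row sum to $s_v$. This ratio is at most $1/s_0$ on $I$ and at most 1 elsewhere. The root edge contributes the sum of its entries, which is at most 2. Thus $\bar Z_I\le2s_0^{1-|I|}$. The same argument with expectations on every edge gives $\mathbb E\bar Z_I\le2$.

Consequently $\mathbb EZ_I^2\le4s_0^{1-|I|}$, and the variance is at most $4s_0(1+1/(n_0s_0))^k$. ∎

### A.4 Proof of Theorem 1

Take $w=1$ and $n\le N$. If $D<2$, then $\ell$ is bounded by a constant, and the claims follow from $|V(\mu_0;1)|\le1$. Suppose that $D\ge2$.

Since $Ns_0=48\log^2N/r$ and $r\le\log N$, we have $K\le9\log N/\sqrt r$. Hence

$$
DK\le9\epsilon_0\log N,\qquad J\le18\epsilon_0\log N.\tag{8}
$$

Also $n=rN/\log N\ge4\epsilon_0^{-2}\log N$. For small $\epsilon_0$, it follows that $n_0\ge n/(4J)$ and $J/(n_0s_0)\le J$.

**Step 1: Bias.** The event $s_v<\rho_v$ requires both $\rho_v>s_0$ and $\hat\rho_v<\rho_v/2$. By the multiplicative Chernoff bound, its probability is at most $e^{-ns_0/16}=N^{-3}$. We condition on the first half of the sample, on the event that $s_v\ge\rho_v$ for all $v$. This event has probability at least $1-N^{-2}$.

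Convexity of $\mathrm{Ch}_K$ on $[1,\infty)$ and $\mathrm{Ch}_K'(1)=K^2$ give $\mathrm{Ch}_K(1+2K^{-2})\ge3$. Thus $(u+K^{-2})g(u)\in[1/2,1]$ for $u\in[0,1]$. Since $\sum_vs_v\le4+Ns_0\le K^2$, we obtain

$$
\gamma_v\rho_v\le1,\qquad\sum_v\frac1{\gamma_v}\le2\sum_v\Big(\rho_v+\frac{s_v}{K^2}\Big)\le6.
$$

By Lemmas 1 and 2, the conditional bias before truncation is at most $C/\log D\le C/\ell$.

**Step 2: Size of the expansion.** Define the *size* of a formal sum $\sum_i\beta_if_i$ of monomials as $\sum_i\max\{1,|\beta_i|\}$. Size is subadditive and submultiplicative, and it bounds the number of terms.

The coefficients of $\mathrm{Ch}_K(1-2u)$ alternate in sign, so their absolute values sum to $\mathrm{Ch}_K(3)\le6^K$. The divided difference in (4) multiplies this sum by at most $K$. Hence $g$ has size at most $K+K6^K/4\le12^K$.

Let $y_k$ be the size of $[t^k]x$, and put $Y(t)=\sum_ky_kt^k$. By (5), $y_0=1$ and $y_{k+1}\le12^K[t^k]\{Y(1+Y)^2\}$. At $t=1/(18\cdot12^K)$, induction shows that every partial sum of $Y(t)$ is at most 2. Therefore $h_k$ has size at most $[t^k](Y+Y^2)\le6(18\cdot12^K)^k$.

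**Step 3: Variance.** By Lemmas 1 and 2 and the triangle inequality, the conditional standard deviation is at most

$$
2^{D+2}\cdot6(18\cdot12^K)^D\cdot2\sqrt{s_0}\,e^{J/2}\le e^{C_1DK}\sqrt{s_0}
$$

for an absolute constant $C_1$. Choose $\epsilon_0$ so small that (8) gives $e^{C_1DK}\le N^{1/4}$. Because $r\ge1$, the variance is at most $48N^{-1/2}\log^2N$.

Chebyshev's inequality at the threshold $1/\ell$ proves the probability bound, since $\ell\le\log(16+\log N)$. Truncation cannot increase the error and caps it at 2, which gives the bound on the expected error.

Finally, the expansion has at most $N^{1/4}$ monomials. Each requires $O(J)$ matrix-vector and entrywise products. ∎

## Appendix B: Lower Bounds

### B.1 A family of densities

Let $f$ be the probability density proportional to $(\sin(u/6)/(u/6))^6$, and let $\sigma^2$ be its variance. It has a finite fourth moment. Its characteristic function $\hat f$ is proportional to a sixfold convolution of uniform densities. So $\hat f$ is positive on $(-1,1)$ and zero elsewhere.

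For $\xi\in[-1,1]$, define

$$
f_\xi(u)=f(u)(1+\xi\cos2u).
$$

The Fourier transform of $f_\xi$ is $\hat f(\zeta)+\xi\{\hat f(\zeta-2)+\hat f(\zeta+2)\}/2$, which equals $\hat f(\zeta)$ for $|\zeta|\le1$. Thus each $f_\xi$ is a symmetric density with variance $\sigma^2$ and a uniformly bounded fourth moment.

The identity $|u|=\frac2\pi\int_0^\infty(1-\cos\zeta u)\zeta^{-2}d\zeta$ gives

$$
\int|u|f_\xi(u)\,du=\kappa_0-\xi\kappa,\qquad
\kappa=\frac1\pi\int_0^\infty\frac{\hat f(\zeta-2)}{\zeta^2}\,d\zeta>0,\tag{9}
$$

where $\kappa_0=\int|u|f(u)\,du$.

The parameter $\xi$ is nearly invisible in a Poisson count, but a truncated mean of the Poisson rate reveals it.

**Lemma 3.** *Let $U\sim f_\xi$.*

*i) For $\tau>0$ and real $a$, the law of a Poisson variable with random mean $\tau(a+U)^2$ is $Q+\xi\Delta$. Here $Q$ is a probability measure, $Q$ and $\Delta$ do not depend on $\xi$, and $\|\Delta\|_1\le Ce^{-1/(8\tau)}$.*

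*ii) For $a\ge\max\{1,2\sigma^2/\kappa\}$, let $\psi(u)=\min\{(a+u)^2,a^2\}$. Then $\mathbb E\psi(U)=\alpha+\beta\xi$, where $0\le\alpha\le a^2$ and $\beta\ge a\kappa/2$ do not depend on $\xi$. Moreover, $\mathrm{Var}\,\psi(U)\le Ca^2$.*

*Proof.* i) Put $P_k(u)=e^{-\tau(a+u)^2}\{\tau(a+u)^2\}^k/k!$. Then $\Delta(k)=\mathrm{Re}\int f(u)e^{2iu}P_k(u)\,du$. The integrand is entire and decays in horizontal strips, so we may move the contour to $\mathbb R+iv$ with $v>0$. On that line,

$$
|f(u+iv)|\le Ce^{v}\min\{1,u^{-6}\},\qquad|e^{2i(u+iv)}|=e^{-2v},\qquad\sum_k|P_k(u+iv)|=e^{2\tau v^2}.
$$

Hence $\|\Delta\|_1\le Ce^{-v+2\tau v^2}$. Take $v=1/(4\tau)$.

ii) We have $|\psi(u)-a^2+2a(-u)^+|\le u^2$. Integrating against $f(u)\cos2u$ and using (9) gives $|\beta-a\kappa|\le\sigma^2$. The same inequality bounds the variance. ∎

### B.2 Proof of Theorem 2

Choose large absolute constants $A$, then $L_0$, then $N_0$. Set

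$$
L=\lceil3\ell\rceil+L_0,\quad m=2^L,\quad R=2\max\{1,\sigma\}\sqrt{\log L},\quad a=L+A\sqrt{Ln/N}.
$$

Then $L\asymp\ell$ and $\sqrt m\ge r$, and $m$ is at most polylogarithmic in $N$. We construct two priors on $\mathcal P_N(1)$, indexed by $\xi=\pm1$.

**Step 1: One block.** For $t\in[L]$, let

$$
H_t=I_2^{\otimes(t-1)}\otimes\tfrac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}\otimes I_2^{\otimes(L-t)}.
$$

This matrix is symmetric and orthogonal, with two nonzero entries per row. It satisfies $\|H_tx\|_1\le\sqrt2\|x\|_1$.

Draw $y_0\in\mathbb R^m$ with i.i.d. entries from $f_\xi$. Put $y_t=H_ty_{t-1}$ and $z=y_L$. Each entry of $y_t$ is $2^{-t/2}$ times a signed sum of $2^t$ distinct entries of $y_0$.

Given $y_0$, draw independent variables $U^\pm_{vi}\sim f_{\pm\sin(z_v/R)}$ for $v\in[m]$ and $i\in[L]$. Define

$$
Z_{\pm,v}=\frac R\beta\Big(\frac1L\sum_{i=1}^L\psi(U^\pm_{vi})-\alpha\Big).
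$$

The value of the block is

$$
\Phi=\min_{x_0,\dots,x_L\in[-R,R]^m}\Big\{\|x_0\|_1+R\sum_{t=1}^L\|x_t-H_tx_{t-1}\|_1+R\iota'(x_L-Z_+)^++R\iota'(-x_L-Z_-)^+\Big\}.
$$

**Step 2: The value of a block.** We claim that

$$
\mathbb E\,|\Phi/m-(\kappa_0-\xi\kappa)|\to0\quad\text{as }L\to\infty,\text{ uniformly in }a\ge L.\tag{10}
$$

By Lemma 3.ii, $Z_{\pm,v}$ has conditional mean $\pm R\sin(z_v/R)$ and conditional variance at most $CR^2/L$. Since $\mathbb Ez_v^4\le C$,

$$
R\,\mathbb E|Z_{\pm,v}\mp z_v|\le C\big(R^{-1}+R^2/\sqrt L\big)\to0.
$$

It therefore suffices to prove (10) for the value $\Phi^\circ$ obtained by replacing the last two terms of the objective with $R\|x_L-z\|_1$.

Let a bar denote entrywise truncation to $[-R,R]$. Choosing $x_t=\bar y_t$ gives

$$
\Phi^\circ\le\|y_0\|_1+3R\sum_{t=0}^L\|y_t-\bar y_t\|_1.\tag{11}
$$

For the other direction, put $\nu_0=\mathrm{sign}(y_0)$ and $\nu_t=H_t\nu_{t-1}$. At any point of the box, the objective is at least

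$$
\bar\nu_0'x_0+\sum_{t=1}^L\bar\nu_t'(x_t-H_tx_{t-1})+\bar\nu_L'(z-x_L)
=\bar\nu_L'z+\sum_{t=1}^L(\bar\nu_{t-1}-H_t\bar\nu_t)'x_{t-1}.
$$

Since $H_t\nu_t=\nu_{t-1}$ and $\nu_L'z=\|y_0\|_1$,

$$
\Phi^\circ\ge\|y_0\|_1-|(\nu_L-\bar\nu_L)'z|-3R\sum_{t=0}^L\|\nu_t-\bar\nu_t\|_1.\tag{12}
$$

Let $X$ be an entry of $y_t$ or $\nu_t$. It is a normalized sum of $2^t$ i.i.d. symmetric variables, and $\mathbb EX^4\le C$. Hence $\mathbb E(|X|-R)^+\le CR^{-3}$.

We also use the Wasserstein form of the Berry–Esseen theorem (Chen, Goldstein and Shao, 2011, Chapter 3). For i.i.d. centered variables $X_i$ with unit variance, the expectation of a 1-Lipschitz function of $k^{-1/2}\sum_{i\le k}X_i$ is within $C\,\mathbb E|X_1|^3/\sqrt k$ of its standard Gaussian counterpart. By the choice of $R$, this gives $\mathbb E(|X|-R)^+\le C(L^{-2}+2^{-t/2})$. Combining the two bounds,

$$
\mathbb E(|X|-R)^+\le C\big(L^{-2}+R^{-3/2}2^{-t/4}\big).
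$$

The final terms in (11) and (12) thus have expectation at most $Cm(R/L+R^{-1/2})$. The middle term in (12) has expectation at most $Cm/R$, by $(|X|-R)^+\le X^2/R$ and Cauchy–Schwarz. Finally, (9) gives $\mathbb E|\|y_0\|_1/m-(\kappa_0-\xi\kappa)|\le\sigma/\sqrt m$. This proves (10).

**Step 3: The linear program.** Replace each $\psi(U)$ in $\Phi$ by $a^2\vartheta$, where $\vartheta\in[0,1]$ is a new variable, and add the term

$$
\frac{R^2}{\beta L}\big(a^2\vartheta-(a+U)^2\big)^+\tag{13}
$$

to the objective. The original objective is nonincreasing and $R^2/(\beta L)$-Lipschitz in $a^2\vartheta$. Hence $a^2\vartheta=\psi(U)$ is optimal, and the minimum is still $\Phi$.

Write each absolute value as two positive parts, and rescale all variables to $[0,1]$. The problem takes the form $\min_\theta\sum_j(c_j-M_j\theta)^+$. Its only random coefficients are the intercepts in (13), which are nonpositive.

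Give row $j$ a slack variable in $[0,1]$, with coefficient $\|M_j\|_1+c_j^+$ both in that row and in the objective. Give all other variables zero cost. The slack coefficients are nonrandom. The result is a feasible program of the form (1) with

$$
V(\mu)=V(\mu;1)=\min_\theta\sum_j(c_j-M_j\theta)^+.
$$

It therefore satisfies Assumption 2 with $w=1$, whatever nonpositive values the random intercepts take.

A block has at most $22mL$ variables and rows in total. By Lemma 3.ii, its nonrandom coefficients have absolute sum at most $CR^2m(L+a)\le CR^2ma$.

Take $G=\lfloor N/(22mL)\rfloor$ independent blocks and add their objectives. For $N\ge N_0$, there are $2mLG\ge N/22$ random intercepts, which we call *cells* and index by $k$. Put

$$
\Gamma=\sum_k(a+U_k)^2,\qquad\bar\Gamma=\mathbb E\Gamma=2mLG(a^2+\sigma^2)\ge Na^2/22.
$$

Given the vectors $y_0$, the summands of $\Gamma$ are independent, with mean $a^2+\sigma^2$ and variance at most $Ca^2$. Thus

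$$
\mathbb E|\Gamma/\bar\Gamma-1|\le\frac{C}{a\sqrt N}.\tag{14}
$$

Multiply all coefficients by $\Lambda/(Gm)$, where $\Lambda=\epsilon_1/(R^2a)$. Cell $k$ now has intercept $-\eta(a+U_k)^2$, with $\eta=\Lambda R^2/(Gm\beta L)$. For a small absolute constant $\epsilon_1$, the nonrandom coefficients have absolute sum at most $1/2$, and $\eta\bar\Gamma\le1/2$.

Define the distribution of one observation as follows. It contains all nonrandom coefficients. It also places $-\eta\bar\Gamma$ in a single cell $k$, chosen with probability $(a+U_k)^2/\Gamma$. This distribution lies in $\mathcal P_N(1)$, and its $p$ and $M$ do not depend on $U$.

Its mean differs from the scaled program only in the cells, by $\eta|\Gamma-\bar\Gamma|$ in $\ell_1$ norm. The value is 1-Lipschitz in this norm. By (10) and (14), for large $L_0$ and $N_0$,

$$
\mathbb E\,|V(\mu_0)/\Lambda-(\kappa_0-\xi\kappa)|\le\kappa/40+CR^2/\sqrt N\le\kappa/20.
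$$

Markov's inequality then shows that, under either prior,

$$
|V(\mu_0)-\Lambda(\kappa_0-\xi\kappa)|\le\Lambda\kappa/2\quad\text{with probability at least }0.9.\tag{15}
$$

**Step 4: Indistinguishability.** Suppose first that we observe conditionally independent Poisson counts with means $\tau(a+U_k)^2$, where $\tau=100n/\bar\Gamma$. By the choice of $a$,

$$
\frac1\tau\ge\frac{\max\{A^2L,\ L^2N/n\}}{2200}.\tag{16}
$$

For a cell $k$ in a given block, let $\xi_k=\pm\sin(z_v/R)$ be the parameter of its density. By Lemma 3.i, the counts in that block have law

$$
\mathbb E\bigotimes_k(Q+\xi_k\Delta)=\sum_I\mathbb E\Big[\prod_{k\in I}\xi_k\Big]\,\Delta^{\otimes I}\otimes Q^{\otimes I^c},
$$

where $I$ ranges over the subsets of its $2mL$ cells.

The product $\prod_{k\in I}\xi_k$ is a linear combination of functions $e^{i\zeta'y_0}$ with $\|\zeta\|_\infty\le|I|/(R\sqrt m)$. If $|I|\le\sqrt m$, each of these functions has expectation $\prod_j\hat f(\zeta_j)$ under both priors. The $\ell_1$ distance between the two laws of a block is therefore at most

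$$
2\sum_{j>\sqrt m}\big(2mL\|\Delta\|_1\big)^j.
$$

For large $A$, (16) and Lemma 3.i give $2mL\|\Delta\|_1\le e^{-1/(16\tau)}\le1/2$. For large $A$ and $L_0$, (16) also gives $1/\tau\ge32N/\min\{n,N\}$. Since $\sqrt m\ge r$, the distance is at most

$$
4e^{-\sqrt m/(16\tau)}\le4N^{-2}.
$$

Across the $G\le N$ independent blocks, it is at most $4/N$.

The total count is conditionally Poisson with mean $100n\Gamma/\bar\Gamma$. By (14) and Chebyshev's inequality, it is below $n$ with probability at most $1/20$ when $N\ge N_0$. Otherwise, ordering the counted cell labels at random and keeping the first $n$ produces an i.i.d. sample from the distribution in Step 3. The two mixture laws of $(W_1,\dots,W_n)$ are thus within $4/N+1/10\le1/5$ in total variation.

**Step 5: Conclusion.** Write $\mathbb P_\pm$ for the joint law of parameter and data under $\xi=\pm1$. For any estimator $\tilde V$,

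$$
\mathbb P_+[\tilde V\ge\Lambda\kappa_0]+\mathbb P_-[\tilde V<\Lambda\kappa_0]\ge0.8.
$$

By (15), the two probabilities of an error of at least $\Lambda\kappa/2$ sum to at least $0.6$. Moreover,

$$
\Lambda\ge\frac1{C\log L\,(L+\sqrt{Ln/N})}
$$

and $L\asymp\ell$. This proves i).

A lower confidence bound with coverage $0.95$ is at most $\Lambda(\kappa_0-\kappa/2)$ with $\mathbb P_+$-probability at least $0.85$. The same event has $\mathbb P_-$-probability at least $0.65$. By (15), the excess length is then at least $\Lambda\kappa$ with $\mathbb P_-$-probability at least $0.55$. This proves ii). ∎

### B.3 Proof of Theorem 3

The two finite-sample displays follow from Proposition 1, Theorems 1 and 2, and $\mathcal P_N(1)\subseteq\mathcal P_N(w)$.

If $N_n\to\infty$ and $N_n=o(n\log n)$, then $r\ge\min\{\log N_n,\ n\log n/N_n\}\to\infty$, so the risk vanishes.

Conversely, suppose that $N_n\ge\epsilon n\log n$ along a subsequence, for some $\epsilon>0$. Along it, eventually $n\le N_n$ and $r\le2/\epsilon$. The lower bound then stays away from zero.

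If $N_n\asymp n$, then $\ell\asymp\log\log n$, which gives the last claim. ∎

### B.4 Proof of Proposition 2

The proof of Proposition 1 gives the upper bound without change. For the lower bound, we adapt the forest argument used for maximum cuts by Kapralov, Khanna and Sudan (2015).

Let $d=\lfloor N/5\rfloor$, $x=2\theta-\iota$ and $\epsilon=\min\{1,d/(200n)\}$. Draw $2d$ pairs $(u_e,v_e)$ independently and uniformly from $[d]^2$, and attach a sign $\varsigma_e$ to each. Pair $e$ has two rows, with residuals $\pm(x_{u_e}-\varsigma_ex_{v_e})/12$.

With probability $\epsilon$, an observation reports the two rows of a uniformly chosen pair. Otherwise it is zero. Assumption 1 holds, and

$$
V^{\rm bin}(\mu_0)=\frac{\epsilon}{12d}\ \min_{x\in\{\pm1\}^d}\#\{e:x_{u_e}x_{v_e}\ne\varsigma_e\}.
$$

Under the first prior, $\varsigma_e=x^*_{u_e}x^*_{v_e}$ for a uniform $x^*\in\{\pm1\}^d$, and the value is zero. Under the second, the signs are independent and fair. Hoeffding's inequality and a union bound show that the value is then at least $\epsilon/120$, except with probability at most $2^de^{-0.81d}\to0$.

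By Markov's inequality, at most $d/20$ pairs are observed with probability at least $0.9$. On that event, the expected number of cycles among them, counting loops and parallel edges, is at most $\sum_{j\ge1}10^{-j}=1/9$. On a forest, the observed signs are independent and fair under both priors.

The two laws of the data are thus within $1/4$ in total variation. The testing argument in Step 5 of B.2 gives a risk of at least $\epsilon/C$. ∎
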